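# Natural Gradient VI: A Short Proof of Global Convergence for Non-Conjugate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient variational inference is a form of mirror descent, and for non-conjugate likelihoods its objective is generally non-convex. Sun, Fatkhullin and He showed that a projected mean-field version nevertheless reaches the global optimum at rate $\mathcal O(1/T)$ when the likelihood is log-concave. We give a short, self-contained proof of this theorem. The main step is to apply strong convexity, in mean and standard deviation coordinates, at the proximal point of the current iterate. This replaces a chain of comparisons between stationarity measures, removes their assumption on the boundary of the domain, and improves the constants. The same coordinates reduce their relative smoothness theorem to one identity.

## 1 Introduction

Variational inference (VI) approximates a posterior by minimizing the negative evidence lower bound over a tractable family. Natural gradient VI (NGVI) measures the length of each step by the Kullback–Leibler (KL) divergence. For exponential families it is stochastic mirror descent (SMD) in the expectation parameters. Wu and Gardner [WG24] used this fact to obtain an $\mathcal O(1/T)$ rate for conjugate models, and observed that convexity already fails for logistic regression.

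Sun, Fatkhullin and He [SFH25] treat non-conjugate models with a projected mean-field method, Proj-SNGD. Their main convergence theorem [SFH25, Theorem 4.2] gives a global $\mathcal O(1/T)$ rate for log-concave likelihoods. Its proof starts from a Euclidean Polyak–Łojasiewicz (PL) inequality. This is converted to a Bregman PL inequality through spectral bounds on the mirror map, two further stationarity measures, and an assumption that the natural gradient step points inward on the boundary. The rate then comes from a general SMD theorem [FH24], whose proof has to be modified in two places. We show that a direct argument suffices.

**Contributions.**

- **Global Convergence.** We prove [SFH25, Theorem 4.2] using only calculus and elementary convexity (Theorem 3 and Corollary 1). The boundary assumption is not needed, which settles a question raised in [SFH25, Section 6]. For means bounded by $U$ and variances in $[1/D,D]$, the rate parameter improves from $1/(9U^2D^2(4U^2+4D+1))$ to $1/(6D)$.
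- **Relative Smoothness.** We prove [SFH25, Theorem 3.2] with a smaller constant and under weaker hypotheses (Theorem 1). One identity replaces the fourth-order Hessian formulas and the decomposition into $2^d$ submatrices.
- **The Projection Step.** The feasible set is not convex in the expectation parameters, whereas [FH24] assumes a convex set. A one-dimensional inequality for clipping closes this gap (Lemma 2). It also gives the stationarity rate of [SFH25, Theorem 4.1] under one further condition on the estimator. Appendix C shows that this secondary statement needs some such condition.

### 1.1 Related Work

Convexity and smoothness of the Gaussian objective in Cholesky coordinates are known from [TL14, Dom20]. For NGVI, Kumar et al. [KMKL25] analyze a square-root parameterization. Guilmeau, Hendrikx and Forbes [GHF26] study projected updates under relative strong convexity and convex constraints. Lai and Chen [LC26] combine covariance bounds with gradient domination, and analyze two other full-covariance discretizations under uniform Hessian bounds. These works do not cover the theorem proved here, and we know of no proof of it besides the original.

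Davis and Drusvyatskiy [DD19] introduced the Moreau envelope as a potential for stochastic methods, and [ZH18, DDM18] gave Bregman versions. Fatkhullin, He and Hu [FHH24] proved convergence of the Euclidean envelope under hidden convexity, and Proposition 1 is a KL counterpart of their idea. Lemma 3, the potential used for Theorem 2, and the treatment of the final exact step adapt arguments of Fatkhullin and He [FH24]. Lemma 2 modifies the three-point inequality of [CT93]. The step size schedule is Stich's [Sti19]. Everything we use from these works is proved below.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $X\sim\mathcal N(0,I_d)$.

### 2.1 Mean-field Parameterization

The Gaussian with mean $\mu$ and independent coordinates of variances $v_i=\sigma_i^2$ has *Cholesky parameter* $\theta=(\mu,\sigma)$ and *expectation parameter*
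$$\omega=(\xi,\Xi),\qquad \xi_i=\mu_i,\quad \Xi_i=\mu_i^2+\sigma_i^2 .$$
We use the same symbol for a function in either parameterization. Its gradients are $\nabla$ in $\omega$ and $\nabla_\theta$ in $\theta$. A second expectation parameter $u$ has coordinates $\theta_u,\mu_u,\sigma_u,v_u$.

For $U\ge1$ and $D>1$, the feasible set is
$$\tilde\Omega=\{\omega:\ |\mu_i|\le U,\ \ 1/D\le v_i\le D\ \text{ for all } i\}.$$
It is a box in $\theta$. It is not convex in $\omega$: the midpoint of $\mathcal N(U,D)$ and $\mathcal N(-U,D)$ has variance $D+U^2$.

Let the prior be $\mathcal N(0,I)$ and put $f(z)=-\log p(\mathcal D\mid z)$. The objective, assumed finite and differentiable, is
$$\ell(\omega)=F(\omega)+\tfrac12\|\theta\|^2-\sum_i\log\sigma_i-\tfrac d2,\qquad F(\omega)=\mathbb E f(\mu+\sigma\odot X).\tag{1}$$
We set $\ell^*=\min_{\tilde\Omega}\ell$.

### 2.2 The Mirror Map

Up to a constant, the mirror map of NGVI is $A^*(\omega)=-\sum_i\log\sigma_i$. Its gradient is the natural parameter $\nabla A^*(\omega)=(\mu_i/v_i,\,-1/(2v_i))_i$. For a differentiable $G$, write
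$$B_G(u,\omega)=G(u)-G(\omega)-\langle\nabla G(\omega),u-\omega\rangle .$$
Then $K:=B_{A^*}$ is the KL divergence:
$$K(u,\omega)=\sum_i\Big[\frac{(\mu_{u,i}-\mu_i)^2}{2v_i}+k(v_{u,i},v_i)\Big],\qquad k(a,b)=\frac12\Big(\frac ab-1-\log\frac ab\Big).\tag{2}$$

**Lemma 1 (KL in Cholesky Coordinates).** *For $u,\omega\in\tilde\Omega$, with the gradient taken in the first argument,*
$$\|\theta_u-\theta\|^2\le 2D\,K(u,\omega),\qquad \|\nabla_\theta K(u,\omega)\|^2\le 4D\,K(u,\omega).$$

The first bound is a special case of Talagrand's transport inequality [Tal96]. Both are proved in Appendix A.1.

## 3 Landscape Properties

This section gives the two facts about $\ell$ behind the convergence analysis. Their proofs are in Appendix A.

### 3.1 Relative Smoothness

As in [SFH25, Definition 3.1], $G$ is *$L$-smooth relative to $A^*$ on $\tilde\Omega$* if
$$|B_G(u,\omega)|\le L\,K(u,\omega)\qquad\text{for all }u,\omega\in\tilde\Omega.\tag{3}$$

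**Theorem 1 (Relative Smoothness).** *Let $f\in C^2(\mathbb R^d)$ satisfy $aI\preceq\nabla^2f\preceq bI$ for some real $a\le b$. Then (3) holds for $F$ with $L=(b-a)D$, and for $\ell$ with $L=1+(b-a)D$.*

**Comparison to [SFH25].** Their Theorem 3.2 assumes $f\in C^4$, $|\partial_if|\le L_1$ and $|\partial_{ij}f|\le L_2$. It concludes that $F$ is relatively smooth with constant $\mathcal O\big(dD^2(U+D)(L_1+L_2U)\big)$. Taking $b=-a=dL_2$ above gives $2dDL_2$, which implies their bound.

**Example 1.** For logistic regression with covariates $x_j$, we have $0\preceq\nabla^2f\preceq\frac14\sum_jx_jx_j^\top$. Hence $\ell$ satisfies (3) with $L=1+\frac D4\|\sum_jx_jx_j^\top\|$.

### 3.2 Hidden Convexity at the Proximal Point

For $\rho>0$, define the Bregman Moreau envelope
$$\varphi_\rho(\omega)=\min_{u\in\tilde\Omega}\,[\ell(u)+\rho K(u,\omega)],$$
and call a minimizer a *proximal point* of $\omega$. On $\tilde\Omega$ we have $\ell^*\le\varphi_\rho\le\ell$.

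**Proposition 1.** *Let $f$ be convex, and let $u$ be a proximal point of $\omega\in\tilde\Omega$. Then*
$$\varphi_\rho(\omega)-\ell^*\le(\rho+2D\rho^2)\,K(u,\omega).$$

The proof combines strong convexity in $\theta$ with the optimality condition for $u$. That condition is valid on the boundary of the box too, so no boundary assumption arises.

## 4 Convergence of NGVI

Throughout this section $\ell$ satisfies (3), $\omega_0\in\tilde\Omega$, and $\lambda_0=\ell(\omega_0)-\ell^*$. The proofs are in Appendix B.

### 4.1 One Step of Proj-SNGD

At each $\omega\in\tilde\Omega$ we are given a random vector $\hat g=\hat\nabla\ell(\omega)$ with mean $\nabla\ell(\omega)$. Its law is determined by $\omega$, and it is drawn afresh at each iteration. A step of size $\gamma$ maps $\omega$ to $\omega_+$, where
$$\nabla A^*(\hat\omega)=\nabla A^*(\omega)-\gamma\hat g,\qquad \mu_{+,i}=\mathrm{clip}_{[-U,U]}(\hat\mu_i),\qquad v_{+,i}=\mathrm{clip}_{[1/D,D]}(\hat v_i).\tag{4}$$
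Proj-SNGD obtains $\omega_{t+1}$ from $\omega_t$ by a step of size $\gamma_t$. The noise condition is [SFH25, Assumption 1], which originates in [HR21].

**Assumption 1.** *For every step size $\gamma=\gamma_t$ and every $\omega\in\tilde\Omega$, the step (4) satisfies*
$$\gamma^{-1}\,\mathbb E\langle\hat g-\nabla\ell(\omega),\ \omega_{\rm ex}-\omega_+\rangle\le V^2,$$
*where $\omega_{\rm ex}$ is the result of the step with the exact gradient.*

The Gaussian $\hat\omega$ in (4) exists exactly when the new precisions $1/\hat v_i=1/v_i+2\gamma\hat g_{\Xi_i}$ are positive. Call the estimator *$\beta$-admissible* if a step of size $1/\beta$ exists almost surely from every $\omega\in\tilde\Omega$, that is, if $2\hat g_{\Xi_i}>-\beta/v_i$ for all $i$. Assumption 1 concerns steps of size $\gamma_0$ from every point of $\tilde\Omega$, so it already includes $(1/\gamma_0)$-admissibility.

**Lemma 2 (Three-Point Inequality for Clipping).** *Let the estimator be $\beta$-admissible, let $0<\gamma\le1/\beta$, and put $s=1-\beta\gamma$. For $u,\omega\in\tilde\Omega$, almost surely,*
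$$sK(u,\omega_+)\le K(u,\omega)-K(\omega_+,\omega)+\gamma\langle\hat g,u-\omega_+\rangle .$$

**Lemma 3 (One-Step Progress).** *Suppose in addition that $\gamma\le1/L$ and that Assumption 1 holds for $\gamma$. If $u$ is a proximal point of $\omega$, then*
$$s\,\mathbb E\varphi_\rho(\omega_+)+\rho\gamma\,\mathbb E\ell(\omega_+)\le(s+\rho\gamma)\varphi_\rho(\omega)-\rho\gamma(\rho-L-\beta)K(u,\omega)+\rho\gamma^2V^2 .$$

### 4.2 Convergence to a Stationary Point

This subsection is not used for the global rate. Stationarity is measured in [SFH25] by
$$\mathcal E_\rho(\omega)=-2\rho\min_{u\in\tilde\Omega}\,[\langle\nabla\ell(\omega),u-\omega\rangle+\rho K(u,\omega)].$$

**Theorem 2 (Stationarity).** *Let $\lambda_0>0$ and $\gamma_t=\min\{1/(2L),\sqrt{\lambda_0/(V^2LT)}\}$. Suppose that Assumption 1 holds and the estimator is $L$-admissible. For $\bar\omega_T$ uniform on $\omega_0,\dots,\omega_{T-1}$,*
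$$\mathbb E\,\mathcal E_{3L}(\bar\omega_T)\le\frac{9L\lambda_0}{T}+9\sqrt{\frac{LV^2\lambda_0}{T}} .$$

**Remark.** Admissibility is not listed in [SFH25, Theorem 4.1], but it cannot simply be omitted (Appendix C). It holds for the logistic regression estimator of that paper whenever $L\ge1$. There $2\hat g_{\Xi_i}=\hat H_i+1-1/v_i$, with a sampled second derivative $\hat H_i\ge0$.

### 4.3 Fast Convergence for Log-concave Likelihoods

As in [SFH25], the guarantee concerns the point reached by one final exact step:
$$\omega_{T,*}\in\operatorname*{argmin}_{u\in\tilde\Omega}\,[\langle\nabla\ell(\omega_T),u\rangle+LK(u,\omega_T)].$$

**Theorem 3 (Fast Convergence).** *Let $f$ be convex, $L\ge1/D$, and $0<\kappa\le1/(6D)$. Use the step sizes*
$$\gamma_t=\frac{6}{12L+\kappa\max\{0,\ t-\lceil T/2\rceil\}}.\tag{5}$$
*If $T\le6L/\kappa$, the constant step size $1/(2L)$ may be used instead. Under Assumption 1,*
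$$\mathbb E[\ell(\omega_{T,*})-\ell^*]\le\lambda_0\exp\Big(-\frac{\kappa T}{12L}\Big)+\frac{288LV^2}{\kappa^2T}.$$

*Proof sketch.* With $\rho=4L$, Lemma 3 decreases the envelope by $2L^2\gamma K(u,\omega)$, up to noise. By Proposition 1, this is at least a fraction $\gamma/(18D)$ of the envelope's gap. One induction solves the resulting recursion.

**Corollary 1 ([SFH25, Theorem 4.2], without the Boundary Assumption).** *Let $\log p(\mathcal D\mid z)$ be concave, and let the interior of $\tilde\Omega$ contain a stationary point $\omega^*$. Put $\mu_B=1/(9U^2D^2(4U^2+4D+1))$ and use the step sizes of Theorem 3 with $\kappa=\mu_B$. Then $\omega^*$ is a global minimizer, and under Assumption 1,*
$$\mathbb E[\ell(\omega_{T,*})-\ell(\omega^*)]\le\frac{192L\lambda_0}{\mu_B}\exp\Big(-\frac{\mu_BT}{12L}\Big)+\frac{648LV^2}{\mu_B^2T}.$$

**Remark.** The schedule printed in [SFH25] uses $1/(2L)$ if $t\le T/2$ *and* $T\le6L/\mu_B$, and $6/(12L+\mu_B(t-\lceil T/2\rceil))$ otherwise. For $T\le6L/\mu_B$ this is (5). In general "and" is a misprint for "or", since it would make $\gamma_0$ negative for $T>24L/\mu_B$. With "or" it is the schedule of [Sti19], whose recursion bound gives exactly the constants 192 and 648. Corollary 1 covers that schedule for every $T$.

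## 5 Limitations and Future Work

Like [SFH25], we work with mean-field Gaussians on a compact set, and the global bound is for the point obtained after one exact step. Lemma 2 uses the separation of the KL divergence over coordinates, so full covariances would need a replacement for it. We have not optimized the numerical constants.

## Appendix A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

By (2), $K(u,\omega)$ is a sum of $2d$ univariate functions $h$, one for each coordinate of $\theta_u$. Each satisfies $h(x_0)=h'(x_0)=0$ at the corresponding coordinate $x_0$ of $\theta$. Its second derivative is $1/v_i$ for a mean and $1/v_i+1/v_{u,i}$ for a standard deviation. Thus $1/D\le h''\le2D$ on the box, and $h'(x)$ has the sign of $x-x_0$. Therefore
$$h(x)\ge\frac{(x-x_0)^2}{2D},\qquad h'(x)^2=2\int_{x_0}^xh'h''\le4D\,h(x).$$
Sum over the coordinates. ∎

### A.2 Proof of Theorem 1: Relative Smoothness

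Put $\Delta=\theta_u-\theta=(\Delta\mu,\Delta\sigma)$, $Z=\mu+\sigma\odot X$ and $Z_u=\mu_u+\sigma_u\odot X$. Then $\mathbb E\|Z_u-Z\|^2=\|\Delta\|^2$. Since $\nabla f$ grows at most linearly, we may differentiate under the expectation. The chain rule and Gaussian integration by parts give
$$\langle\nabla_\theta F(\omega),\Delta\rangle=\mathbb E\langle\nabla f(Z),Z_u-Z\rangle,\qquad \partial_{\Xi_i}F(\omega)=\frac{\mathbb E[X_i\,\partial_if(Z)]}{2\sigma_i}=\tfrac12\mathbb E\,\partial_{ii}f(Z).$$
The map $\theta\mapsto\omega$ is quadratic, so its second-order expansion is exact:
$$\langle\nabla F(\omega),u-\omega\rangle=\langle\nabla_\theta F(\omega),\Delta\rangle+\sum_i\partial_{\Xi_i}F(\omega)\,\big((\Delta\mu_i)^2+(\Delta\sigma_i)^2\big).$$
Together these yield the identity
$$B_F(u,\omega)=\mathbb E\,B_f(Z_u,Z)-\tfrac12\sum_i\mathbb E[\partial_{ii}f(Z)]\,\big((\Delta\mu_i)^2+(\Delta\sigma_i)^2\big).$$
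The right side is a difference of two numbers in $[\frac a2\|\Delta\|^2,\frac b2\|\Delta\|^2]$. By Lemma 1,
$$|B_F(u,\omega)|\le\tfrac{b-a}2\|\Delta\|^2\le(b-a)D\,K(u,\omega).$$
Finally, $\|\theta\|^2=\sum_i\Xi_i$ is linear in $\omega$, so (1) gives $B_\ell=B_F+K$. ∎

### A.3 Proof of Proposition 1

Since $f$ is convex, so is $\theta\mapsto f(\mu+\sigma\odot X)$. Hence (1) is $1$-strongly convex in $\theta$.

Let $\theta^*$ minimize $\ell$ over the box, and put $\delta=\theta^*-\theta_u$. Optimality of $u$ over the box gives $\langle\nabla_\theta\ell(u)+\rho\nabla_\theta K(u,\omega),\delta\rangle\ge0$. Therefore
$$\begin{aligned}\ell(u)-\ell^*&\le-\langle\nabla_\theta\ell(u),\delta\rangle-\tfrac12\|\delta\|^2\\&\le\rho\langle\nabla_\theta K(u,\omega),\delta\rangle-\tfrac12\|\delta\|^2\\&\le\tfrac{\rho^2}2\|\nabla_\theta K(u,\omega)\|^2\le2D\rho^2K(u,\omega),\end{aligned}$$
where the last step is Lemma 1. Add $\rho K(u,\omega)$ to both sides. ∎

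## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 2

By (4), $K(u,\hat\omega)-K(u,\omega)-\gamma\langle\hat g,u\rangle$ does not depend on $u$. So the claim is
$$K(u,\hat\omega)-K(\omega_+,\hat\omega)\ge sK(u,\omega_+).$$
We check this term by term in (2), dropping the index $i$.

Admissibility gives $1/\hat v\ge s/v\ge s/D$. Either $v_+=D$ or $v_+\ge\hat v$, so in both cases $1/\hat v\ge s/v_+$. Clipping places $\mu_+$ between $\hat\mu$ and $\mu_u$, and $v_+$ between $\hat v$ and $v_u$. Hence
$$\frac{(\mu_u-\hat\mu)^2-(\mu_+-\hat\mu)^2}{2\hat v}\ge\frac{(\mu_u-\mu_+)^2}{2\hat v}\ge s\,\frac{(\mu_u-\mu_+)^2}{2v_+}$$
and
$$k(v_u,\hat v)-k(v_+,\hat v)=k(v_u,v_+)+\frac{v_u-v_+}2\Big(\frac1{\hat v}-\frac1{v_+}\Big)\ge k(v_u,v_+)\ge s\,k(v_u,v_+).\qquad∎$$

### B.2 Proof of Lemma 3

Write $g=\nabla\ell(\omega)$. The vector $u-\omega_{\rm ex}$ is deterministic, so unbiasedness and Assumption 1 give
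$$\mathbb E\langle\hat g,u-\omega_+\rangle\le\mathbb E\langle g,u-\omega_+\rangle+\gamma V^2 .$$
Applying (3) to the pairs $(u,\omega)$ and $(\omega_+,\omega)$ gives
$$\langle g,u-\omega_+\rangle\le\ell(u)-\ell(\omega_+)+LK(u,\omega)+LK(\omega_+,\omega).$$
Insert both bounds into Lemma 2. The coefficient of $K(\omega_+,\omega)$ is $\gamma L-1\le0$, so
$$s\,\mathbb EK(u,\omega_+)+\gamma\,\mathbb E\ell(\omega_+)\le\gamma\ell(u)+(1+\gamma L)K(u,\omega)+\gamma^2V^2 .$$
Multiply by $\rho$ and add $s\,\ell(u)$ to both sides. On the left, use $\ell(u)+\rho K(u,\omega_+)\ge\varphi_\rho(\omega_+)$. On the right, substitute $\ell(u)=\varphi_\rho(\omega)-\rho K(u,\omega)$. The coefficient of $K(u,\omega)$ becomes $\rho(1+\gamma L-s-\rho\gamma)=-\rho\gamma(\rho-L-\beta)$. ∎

### B.3 Proof of Theorem 2: Stationarity

Take $\beta=L$, $\rho=2L$, and
$$W=(1-\gamma L)(\varphi_{2L}-\ell^*)+2\gamma L(\ell-\ell^*)\ge0 .$$
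The upper bound in (3) implies $\varphi_{2L}\le\ell-\mathcal E_{3L}/(6L)$. Lemma 3 therefore gives
$$\mathbb EW(\omega_+)\le W(\omega)-2\gamma L(\ell-\varphi_{2L})(\omega)+2L\gamma^2V^2\le W(\omega)-\tfrac\gamma3\mathcal E_{3L}(\omega)+2L\gamma^2V^2 .$$
Sum over $t<T$ and use $W(\omega_0)\le(1+\gamma L)\lambda_0$ to get
$$\mathbb E\,\mathcal E_{3L}(\bar\omega_T)\le\frac{3\lambda_0}{\gamma T}+\frac{3L\lambda_0}T+6L\gamma V^2 .$$
Conclude with $1/\gamma\le2L+\sqrt{V^2LT/\lambda_0}$ and $L\gamma V^2\le\sqrt{LV^2\lambda_0/T}$. ∎

### B.4 Proof of Theorem 3: Fast Convergence

**Step 1: Contraction.** Since $\gamma_0=1/(2L)$, the estimator is $2L$-admissible. Apply Lemma 3 with $\beta=2L$, $\rho=4L$ and $\gamma=\gamma_t\le1/(2L)$, and write $\varphi=\varphi_{4L}$. Use $\ell\ge\varphi$ on the left and divide by $s+\rho\gamma=1+2L\gamma\in[1,2]$:
$$\mathbb E\varphi(\omega_+)\le\varphi(\omega)-2L^2\gamma K(u,\omega)+4L\gamma^2V^2 .$$
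Proposition 1 and $LD\ge1$ give
$$\varphi(\omega)-\ell^*\le(4L+32DL^2)K(u,\omega)\le36DL^2K(u,\omega).$$
Since $\kappa/3\le1/(18D)$, the numbers $r_t=\mathbb E\varphi(\omega_t)-\ell^*\ge0$ satisfy $r_0\le\lambda_0$ and
$$r_{t+1}\le(1-\kappa\gamma_t/3)\,r_t+4L\gamma_t^2V^2 .$$

**Step 2: The recursion.** Put $C=144LV^2/\kappa^2$ and $n_t=6/(\kappa\gamma_t)$ for $0\le t\le T$. Then $r_{t+1}\le(1-2/n_t)r_t+C/n_t^2$. Both schedules satisfy $n_t\ge2$, $n_{t+1}\le n_t+1$ and $n_T\ge T/2$. Because
$$\Big(1-\frac2n\Big)\frac1n+\frac1{n^2}=\frac{n-1}{n^2}\le\frac1{n+1},$$
induction gives
$$r_t\le\lambda_0\prod_{j<t}\Big(1-\frac2{n_j}\Big)+\frac C{n_t}.$$
At $t=T$, the first $\lceil T/2\rceil$ factors equal $1-\kappa/(6L)$ and the others lie in $[0,1]$. Hence $r_T\le\lambda_0e^{-\kappa T/(12L)}+2C/T$.

**Step 3: The output.** For any $u\in\tilde\Omega$, the upper bound in (3), the definition of $\omega_{T,*}$ and the lower bound in (3) give
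$$\ell(\omega_{T,*})\le\ell(\omega_T)+\langle\nabla\ell(\omega_T),u-\omega_T\rangle+LK(u,\omega_T)\le\ell(u)+2LK(u,\omega_T).$$
Thus $\ell(\omega_{T,*})\le\varphi(\omega_T)$, and $\mathbb E[\ell(\omega_{T,*})-\ell^*]\le r_T$. ∎

### B.5 Proof of Corollary 1

The point $\omega^*$ is also stationary in $\theta$, so it is a global minimizer by convexity. Let $u\in\tilde\Omega$ be obtained by shifting one mean of $\omega^*$ by a small $\varepsilon\ne0$. Strong convexity, (3) and (2) give
$$\varepsilon^2/2\le\ell(u)-\ell(\omega^*)\le LK(u,\omega^*)\le LD\varepsilon^2/2,$$
so $L\ge1/D$. Also $\mu_B\le1/(6D)$, so Theorem 3 applies with $\kappa=\mu_B$. Its bound implies the stated one, since $1\le192L/\mu_B$ and $288\le648$. ∎

## Appendix C The Role of Admissibility

This example is not used in the proofs above. Take $d=1$, $f=0$, $U=1$, $L=2$, $V=1$ and $\omega_0=\mathcal N(1/4,1)$. Then $\ell=K(\cdot,\mathcal N(0,1))$ satisfies (3), and its minimizer is interior for every $D>1$.

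For a step size $\gamma\le1/4$, let $\mathcal N(m,w)$ be the exact unprojected step from $\omega$. Define $\hat g$ through (4) by letting $\hat\omega$ equal
$$\mathcal N(m+3\gamma/4,\ 2w)\qquad\text{or}\qquad\mathcal N(m-\gamma/4,\ 2w/3)$$
with probability $1/2$ each. The two natural parameters average to that of $\mathcal N(m,w)$, so $\hat g$ is unbiased.

First consider the limiting case $D=1$. Here $w=1$ and $m=(1-\gamma)\mu$, and the mean is never clipped. The left side of Assumption 1 equals
$$\gamma^{-2}\,\mathbb E\big[\tfrac12(1+1/\hat v)(\hat\mu-m)^2\big]=\tfrac14 .$$
Since $\mathbb E\mu_+=(1-\gamma)\mu+\gamma/4$, we have $\mathbb E\mu_t=1/4$ for every $t$. Moreover, $\mathcal E_{3L}(\omega)=\mu^2$, and $\omega_{T,*}$ has mean $\mu_T/2$. Consequently,
$$\mathbb E\,\mathcal E_{3L}(\bar\omega_T)\ge\tfrac1{16},\qquad\mathbb E[\ell(\omega_{T,*})-\ell^*]\ge\tfrac1{128}.$$

For fixed $T$, these expectations are continuous in $D$, and the left side of Assumption 1 is jointly continuous in $(\omega,D)$ on a compact set. So for some $D\in(1,2]$, Assumption 1 holds and both expectations exceed $1/200$. The bounds in Theorem 2 and Corollary 1, however, tend to zero as $T\to\infty$, uniformly in $D\in(1,2]$.

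With a constant step size, the construction uses a single estimator. Thus [SFH25, Theorem 4.1] fails if only steps of the size actually taken are required to exist. With the schedule (5), the estimator changes with $t$. This does not contradict Corollary 1, but shows why the law of $\hat\nabla\ell(\omega)$ is taken to depend on $\omega$ alone.
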